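# A pecking order theorem for multi-line reinsurance under an economic premium principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an insurer with several lines of business. Its treaty may depend on the whole vector of losses, provided that neither party pays less when a loss grows. The premium is the expected indemnity weighted by a market factor. We assume that the lines can be ranked by how much a unit of loss raises the conditional mean of this factor. We also assume that their joint density is positive, continuous and affiliated, and satisfies a likelihood ratio condition in the same order.

Under these assumptions, every treaty can be replaced by one that has the same distribution of retained loss, costs no more, and follows a pecking order: in every scenario, marginal retention decreases along the ranking. Since the distribution is preserved exactly, the result applies to law-invariant objectives without any convexity, including value at risk (VaR). The assumptions cover weighted premium principles in a class of common factor models that contains the multivariate Pareto distribution. For two independent lines, the condition is log-concavity of the second line, and we show that it is sharp among smooth densities.

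For cost-of-capital objectives based on VaR or conditional value at risk (CVaR), there is an optimal treaty that is a single layer on the total loss, with a floor and a cap set by the lower-ranked lines. A closed form is obtained under CVaR for two independent exponential lines with Esscher-type pricing.

**Key-words:** Optimal reinsurance; Economic premium principle; Multiple lines; Incentive compatibility; Cost efficiency; Value at risk; Conditional value at risk.

## 1 Introduction

An insurer that buys reinsurance must decide how much risk to cede and from which lines to cede it. The second question goes back to de Finetti (1940). For independent lines, quota shares and a mean-variance objective, he showed that retained shares are ordered by the ratio of premium loading to variance. The theory that grew out of Borch (1960) and Arrow (1963) allows nonlinear contracts and much more general objectives, including VaR and CVaR (Chi and Tan, 2011; Chi, 2012). Most of it concerns a single loss.

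The choice between lines is particularly important under the economic premium principle of Bühlmann (1980), which weights the indemnity by a market factor. Chi, Lin and Tan (2017) solve the cost-of-capital reinsurance problem under this principle. They impose the incentive condition of Huberman et al. (1983) and show how the optimal layers depend on the joint distribution of the factor and the loss. Their indemnity is a function of one variable. With several lines, however, two scenarios with the same total loss can have very different prices, because one signals a distressed market and the other does not. A treaty on the total cannot exploit this difference. Their layer-by-layer solution is also unavailable for treaties on the vector, whose retained loss need not be comonotonic with the total.

In this paper we study all incentive-compatible treaties on the loss vector. We suppose that a unit of loss raises the expected market factor most in line 1, next in line 2, and so on. We also impose a dependence condition consistent with this order (Assumption 2.1). Theorem 3.1 then shows that every treaty has an incentive-compatible replacement $f$ with the same distribution of retained loss, no higher premium, and

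$$0\le \frac{\partial f}{\partial x_1}\le \frac{\partial f}{\partial x_2}\le\cdots\le \frac{\partial f}{\partial x_d}\le 1 .$$

One replacement works for all market factors with this ranking. It also makes the reinsurer's loss less risky in the convex order. Thus a rule of de Finetti's type holds scenario by scenario, for nonlinear treaties, for a class of dependent and possibly heavy-tailed lines, and without risk aversion. Theorem 3.2 uses this rule to find the form of the optimal treaty in the multi-line versions of both models of Chi, Lin and Tan (2017).

Three groups of earlier results are closely related. First, Cai and Wei (2012) and Cheung (2007) study separate contracts on individual risks. Acciaio et al. (2025) and Shyamalkumar and Wang (2026) allow contracts on the whole vector. For general dependence and particular risk measures, they obtain treaties that cede the lines in a priority order. Their premium has a fixed expected-value loading for each line, so a priority arises from booking a given total indemnity to the cheapest lines. An economic premium depends only on the total indemnity in each scenario, so cover must be moved between scenarios.

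Second, Dybvig (1988) shows that the cheapest payoff with a given distribution is monotone in the pricing kernel; see also Bernard et al. (2014). That rearrangement can violate the incentive condition. Theorem 3.1 is a cost-efficiency theorem that respects it.

Third, the comonotonic improvement of Landsberger and Meilijson (1994) produces incentive-compatible allocations, but it changes their distributions. It can therefore fail under VaR constraints, as Blier-Wong and Lauzier (2026) show.

Our proof uses two-point exchanges on a grid, in the spirit of combinatorial compression (Bollobás and Leader, 1991). For a nonuniform density these exchanges preserve the distribution only on average. We show that they can be made on one thin slice at a time, where the resulting error is of second order. The idea that small units overcome nonconvexity is familiar from the Shapley–Folkman theorem (Starr, 1969).

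Section 2 sets up the model and Section 3 states the main results. Section 4 verifies the assumptions in several models and examines their sharpness. Section 5 solves an example, and Section 6 concludes. The proofs are in the Appendix.

## 2 The model

Let $X=(X_1,\dots,X_d)$ be the losses of $d\ge2$ lines. We assume that $X$ has a positive continuous density $p$ on $O=(0,\infty)^d$. Write $s(x)=x_1+\dots+x_d$ and $S=s(X)$, and assume $E[S]<\infty$. The unit vectors are $e_1,\dots,e_d$, and we put $e_{d+1}=0$. For vectors, $|\cdot|$ is the $\ell^1$ norm, while inequalities, positive parts, $\wedge$ and $\vee$ are taken coordinatewise. Monotonicity is understood in the weak sense.

A treaty is a ceded loss function $f$ on $[0,\infty)^d$, with retained loss function $R_f=s-f$. It is admissible, written $f\in\mathcal C$, if $f(0)=0$ and both $f$ and $R_f$ are increasing in each coordinate. Equivalently, $R_f$ belongs to the set $\mathcal R$ of functions with $R(0)=0$ and

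$$0\le R(x+he_i)-R(x)\le h,\qquad h>0,\quad i=1,\dots,d. \tag{2.1}$$

The set $\mathcal R$ is compact under locally uniform convergence.

A market factor is a random variable $M\ge0$ with $E[M]=1$ and $E[MS]<\infty$. The premium and the insurer's liability are

$$\pi_M(f)=E[Mf(X)],\qquad T_f=R_f(X)+\pi_M(f).$$

The premium depends on $M$ only through $m(x)=E[M\mid X=x]$. The weighted premium principles of Furman and Zitikis (2009) correspond to

$$M=w(Z)/E[w(Z)], \tag{2.2}$$

where $Z$ is a market variable and $w\ge0$ is increasing.

**Definition 2.1.** A Borel function $g:O\to\mathbb R$ is *ranked* if

$$g(x+he_1)\ge g(x+he_2)\ge\dots\ge g(x+he_d)\ge g(x),\qquad x\in O,\ h>0.$$

It is *strictly ranked* if all these inequalities are strict. A market factor is (strictly) ranked if $m$ has a (strictly) ranked version. A treaty $f\in\mathcal C$ *follows the pecking order* if $R_f$ is ranked.

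**Assumption 2.1.** The density $p$ satisfies the following two conditions.

(A1) For every $i\le d$ and $h>0$, the ratio $p(x)/p(x+he_i)$ is decreasing in each $x_k$ with $k\ne i$.

(A2) For every $i<d$ and $h>0$, the ratio $p(x+he_{i+1})/p(x+he_i)$ is decreasing in each $x_k$ with $k\ne i$.

For a positive density, (A1) is affiliation, or multivariate total positivity of order two (Karlin and Rinott, 1980). If $\log p$ is smooth with Hessian $H$, the two conditions read $H_{ik}\ge0$ and $H_{ik}\ge H_{i+1,k}$ for $k\neq i$. Neither changes when $p$ is multiplied by a positive function of $x_1$, so neither restricts the marginal distribution of line 1.

For $\alpha\in(0,1)$, let

$$VaR_\alpha(Y)=\inf\{t:P(Y>t)\le\alpha\},\qquad CVaR_\alpha(Y)=\frac1\alpha\int_0^\alpha VaR_u(Y)\,du .$$

Let $\varphi$ be one of these risk measures and let $\delta\in(0,1)$ be the cost-of-capital rate. The multi-line version of the problem of Chi, Lin and Tan (2017) is

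$$\min_{f\in\mathcal C}\ \Big\{E[T_f]+\delta\,\varphi\big(T_f-E[T_f]\big)\Big\}. \tag{2.3}$$

## 3 Optimal reinsurance policies

The main result does not involve a particular objective.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds. For every $f\in\mathcal C$ there is a treaty $f^*\in\mathcal C$ that follows the pecking order and satisfies*

$$E\big[g(X)I_{\{R_{f^*}(X)>t\}}\big]\ \ge\ E\big[g(X)I_{\{R_f(X)>t\}}\big] \tag{3.1}$$

*for all $t\in\mathbb R$ and all ranked $g$ with $E|g(X)|<\infty$. This treaty has the following properties.*

(i) *$R_{f^*}(X)$ and $R_f(X)$ have the same distribution.*

(ii) *$\pi_M(f^*)\le\pi_M(f)$ for every ranked market factor $M$. The inequality is strict if $M$ is strictly ranked and $f$ does not follow the pecking order.*

(iii) *Let $Y$ be integrable, and suppose that $x\mapsto P(Y>y\mid X=x)$ is ranked for every $y$. Then $f^*(X)+Y$ is smaller than $f(X)+Y$ in the convex order.*

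In (iii), $Y$ represents the rest of the reinsurer's book, and $Y=0$ is allowed.

**Corollary 3.1.** *Suppose that Assumption 2.1 holds and $M$ is ranked. Consider an objective that depends only on the premium and the distribution of the retained loss, and is increasing in the premium. Its infimum over $\mathcal C$ equals its infimum over the treaties that follow the pecking order. If $M$ is strictly ranked and the objective is strictly increasing in the premium, then every minimizer follows the pecking order.*

*Conversely, each treaty that follows the pecking order is, for some ranked market factor, the unique cheapest admissible treaty with its distribution of retained loss.*

We make three remarks.

- The corollary covers expected utility, distortion risk measures of any shape and the one-period ruin probability. The reduction remains valid under a premium budget and under any constraint on the distribution of the retained loss.

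- A program of separate covers $f(x)=\sum_i f_i(x_i)$ follows the pecking order only if $\operatorname{ess\,sup}f_i'\le\operatorname{ess\,inf}f_j'$ whenever $i<j$. Ordered quota shares pass this test. Nontrivial layers on two different lines do not. Under Assumption 2.1 and a strictly ranked market factor, the insurer can therefore obtain the same distribution of retained loss as such a program at a strictly lower price.

- Rearranging the retained loss to be comonotonic with $m(X)$ would not prove the theorem. Take two independent lines with variance $\sigma^2$, let $R_f=0.9\,s$, and let $m$ be a strictly increasing function of $x_1$ alone. The rearranged retention is a function of $X_1$ with variance $1.62\sigma^2$, so it violates (2.1).

We now turn to the cost-of-capital problem.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $M$ is ranked. Let $\varphi$ be $VaR_\alpha$ or $CVaR_\alpha$. Then (2.3) has a solution $f$ that follows the pecking order and has the following properties, where $c=VaR_\alpha(R_f(X))$.*

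(i) *There are increasing functions $A\le B\le\infty$ such that*

$$f(x)=\min\Big\{\max\{s(x)-c,\ A(x_2,\dots,x_d)\},\ B(x_2,\dots,x_d)\Big\}. \tag{3.2}$$

(ii) *There are decreasing functions $\ell_k=\ell_k(x_{k+1},\dots,x_d)$ with values in $[0,\infty]$, where $\ell_d$ is a constant, such that*

$$\big(R_f(x)-c\big)_+=\sum_{k=1}^d(x_k-\ell_k)_+ . \tag{3.3}$$

*Moreover, $\ell_k=0$ whenever $x_j>\ell_j$ for some $j>k$.*

(iii) *If $M\ge1-\delta$, then $c=0$ and $f(x)=\sum_{k}\min\{x_k,\ell_k\}$.*

*If $M$ is strictly ranked, then every solution of (2.3) has all these properties.*

Formula (3.2) is a layer on the total loss whose floor and cap rise with the losses in lines $2,\dots,d$. Part (iii) describes a waterfall. Line $d$ is paid first, up to a fixed limit. Each remaining line is then paid, in the order $d-1,\dots,1$, up to a limit that the lines already settled have eroded. Once a limit is exceeded, nothing further is paid.

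The condition $M\ge1-\delta$ holds, for example, when $M=1-\delta'+\delta'M'$ for a market factor $M'$ and a rate $0\le\delta'\le\delta$. This describes cost-of-capital pricing by a reinsurer whose capital is no more expensive than the insurer's.

## 4 The effects of dependence and the market factor on the ranking

### 4.1 Common factor models

When the variable that drives prices also drives the dependence between the lines, the ranking of $M$ and Assumption 2.1 can be obtained together.

**Proposition 4.1.** *Let $Z$ be a real random variable. Suppose that, given $Z=z$, the losses are independent with densities*

$$c_i(z)\,p_i(x)\,e^{\theta_i(z)x},\qquad x>0 .$$

*Assume that every $p_i$ is positive and continuous, that $p_2,\dots,p_d$ are log-concave, and that the functions*

$$\theta_1-\theta_2,\quad\dots,\quad\theta_{d-1}-\theta_d,\quad\theta_d \tag{4.1}$$

*are increasing. Then Assumption 2.1 holds, and every market factor of the form (2.2) is ranked. It is strictly ranked if the functions (4.1) are strictly increasing and $w(Z)$ is not almost surely constant.*

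*Suppose in addition that $Y$ is integrable, independent of $X$ given $Z$, and stochastically increasing in $Z$. Then $Y$ satisfies the condition in Theorem 3.1(iii). Every market factor proportional to $w(S+Y)$, with $w\ge0$ increasing, is also ranked.*

The last statement includes Bühlmann's factor, which is proportional to an exponential of the total market loss. Table 4.1 gives two families of examples.

**Table 4.1.** Models covered by Proposition 4.1.

| Distribution of $X_i$ given $Z=z$ | $\theta_i(z)$ | Order of the lines |
|---|---|---|
| Gamma with scale $\sigma_i z>0$ and fixed shape, at least 1 for $i\ge2$ | $-1/(\sigma_i z)$ | $\sigma_1\le\dots\le\sigma_d$ |
| $N(a_i+b_iz,\sigma_i^2)$ conditioned to be positive | $b_iz/\sigma_i^2$ | $b_1/\sigma_1^2\ge\dots\ge b_d/\sigma_d^2\ge0$ |

The distribution of $Z$ is arbitrary, subject to the integrability conditions of Section 2. Unit shapes and an inverse gamma $Z$ in the first row give the multivariate Pareto distribution of the second kind. In both rows the insurer retains most, at the margin, from the line in which a unit of loss carries the most information about $Z$. This need not be the largest or the most volatile line.

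### 4.2 Independent lines

For independent lines, (A1) is automatic and (A2) says that $X_2,\dots,X_d$ have log-concave densities. The factor (2.2) is ranked if

$$Z=\beta_1X_1+\dots+\beta_dX_d+Z_0,\qquad \beta_1\ge\dots\ge\beta_d\ge0,$$

where $Z_0\ge0$ is independent of $X$. For $w(z)=z$, the loading on line $i$ is $\beta_i\operatorname{Var}(X_i)/E[Z]$. The pecking order is then exactly de Finetti's order by loading over variance.

The next result shows that log-concavity cannot be weakened.

**Proposition 4.2.** *Let $d=2$, and let $X_2$ have a finite mean and a positive, continuously differentiable density $q$ on $(0,\infty)$. The conclusion of Theorem 3.1 holds for every independent $X_1$ with a finite mean and a positive continuous density if and only if $q$ is log-concave.*

## 5 Optimal reinsurance for two exponential lines

Let $X_1$ and $X_2$ be independent and exponential with rates $\lambda_1$ and $\lambda_2$. Fix $\beta_1>\beta_2>0$ with $\tilde\lambda_i=\lambda_i-\beta_i>0$, and take

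$$M=1-\delta+\delta\,\frac{dQ}{dP},\qquad \frac{dQ}{dP}=\frac{e^{\beta_1X_1+\beta_2X_2}}{E[e^{\beta_1X_1+\beta_2X_2}]} .$$

Under $Q$ the lines are independent and exponential with rates $\tilde\lambda_i$. Define

$$z=\log\frac{\lambda_2}{\alpha\tilde\lambda_2},\qquad a(t)=\frac{(\beta_1t-z)_+}{\beta_1-\beta_2},\qquad \Theta(t)=e^{\beta_2a(t)}\,\frac{Q(S>t-a(t))}{P(S>t-a(t))}.$$

**Proposition 5.1.** *In this model, the equation $\Theta(t)=1/\alpha$ has a unique root $t^*$ in $(0,z/\beta_2)$. For $\varphi=CVaR_\alpha$, problem (2.3) is solved by*

$$f(x_1,x_2)=\min\Big\{x_1+x_2,\ \ \frac z{\beta_1}+\Big(1-\frac{\beta_2}{\beta_1}\Big)x_2,\ \ t^*\Big\}. \tag{5.1}$$

For example, $\lambda_1=\lambda_2=1$, $\beta_1=1/2$, $\beta_2=1/4$ and $\alpha=0.01$ give

$$f(x_1,x_2)\approx\min\{x_1+x_2,\ 9.79+0.5\,x_2,\ 18.73\}.$$

This treaty has an overall limit, together with a sublimit on line 1 that falls by half a unit for each unit of loss in line 2. The marginal cession rate of line 2 is $1/2$ on a set of positive probability. In the single-loss solutions of Chi, Lin and Tan (2017), this rate takes only the values 0 and 1.

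## 6 Conclusion

Under an economic premium principle, the price of cover depends on the composition of the loss. We have shown that a ranked market factor, together with Assumption 2.1, leads to the same pecking order for every law-invariant objective that is increasing in the premium. For the VaR and CVaR cost-of-capital models, there is an optimal treaty consisting of one layer with a moving floor and cap.

Some questions remain open. We have identified the form of the optimal treaty, but have computed its limits only in the model of Section 5. We have not shown that Assumption 2.1 is necessary for dependent lines. Losses with atoms are outside our model.

## A Proofs

### A.1 A lemma on a grid

Fix $0<u<v$ and an integer $N\ge1$. Put $h=(v-u)/N$ and $\Gamma=\{u,u+h,\dots,v\}^d$. Let $\mu$ be the probability on $\Gamma$ proportional to $p$. Let $\Lambda$ be the ratio of the maximum to the minimum of $p$ on $[u,v]^d$.

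Take ranked functions $g_1,\dots,g_L$ with $|g_l|\le1$, and increasing 1-Lipschitz functions $\psi_1,\dots,\psi_L$ on $\mathbb R$. Set also $g_0(x)=\sum_k(d+1-k)x_k$ and $\psi_0(t)=t$. For $r:\Gamma\to\mathbb R$, define

$$G_l(r)=\sum_{x\in\Gamma}\mu(x)\,g_l(x)\,\psi_l(r(x)),\qquad l=0,\dots,L.$$

Inequalities on $\Gamma$ are required only when all points involved belong to $\Gamma$.

**Lemma A.1.** *Suppose that Assumption 2.1 holds, $R\in\mathcal R$, and $\varepsilon>L(1+\Lambda)\Lambda^3/(N+1)$. Then there is a function $r$ on $\Gamma$ with $0\le r\le s$ such that*

$$0\le r(x+he_i)-r(x)\le h,\qquad r(x+he_i)\ge r(x+he_{i+1})\qquad(i=1,\dots,d),$$

*and*

$$\sum_{l=1}^L\big(G_l(R)-G_l(r)\big)_+^2\le\varepsilon d^3v^2 .$$

*Proof.* Let $\mathcal K$ be the set of functions $r$ on $\Gamma$ that satisfy

- (K1) $0\le r\le s$;
- (K2) $r(x+he_k)\le r(x)+h$ for every $k\le d$;
- (K3) $r(x)\le r(y)+h$ whenever $x\le y$.

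Condition (K3) allows monotonicity to fail by one mesh width. The set $\mathcal K$ is compact and contains the restriction of $R$. Let $r$ minimize

$$J(r)=\sum_{l=1}^L\big(G_l(R)-G_l(r)\big)_+^2-\varepsilon G_0(r)$$

over $\mathcal K$. Since $J(r)\le J(R)\le0$ and $G_0(r)\le d^3v^2$, the last assertion of the lemma holds. It remains to prove that

$$r(x+he_i)\ge r(x+he_j) \tag{A.1}$$

in two cases. In the first case, $i\le d$ and $j=d+1$; this will show that $r$ is increasing. In the second case, $j=i+1\le d$, and we may then use that $r$ is increasing. The following steps treat both cases.

*Step 1: exchanges on one slice.* Fix a grid value $\xi$ and put

$$T=\{x\in\Gamma:\ x_i=\xi,\ x+he_i\in\Gamma,\ x+he_j\in\Gamma\},\qquad \rho(x)=\frac{p(x+he_j)}{p(x+he_i)}.$$

On $T$ we have $0<\rho\le\Lambda$, and $\rho$ is decreasing by Assumption 2.1. Define $r^-$ and, for $\tau\in[0,\Lambda]$, $r^\tau$ by

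$$r^-(x+he_j)=\min\{r(x+he_i),\,r(x+he_j)\}\quad\text{for }x\in T,$$

$$r^\tau(x+he_i)=\max\{r(x+he_i),\,r(x+he_j)\}\quad\text{for }x\in T\text{ with }\rho(x)>\tau .$$

Both functions equal $r$ at all other points. Thus $r^-\le r\le r^\tau$. For $x\in T$, write

$$\Delta_l(x)=\big(\psi_l(r(x+he_j))-\psi_l(r(x+he_i))\big)_+ .$$

Then $\Delta_l\le\Delta_0\le h$. The last bound follows from (K3) in the first case, and from (K2) and monotonicity in the second.

*Step 2: $r^-$ and $r^\tau$ belong to $\mathcal K$.* Condition (K1) holds because $s(x+he_j)\le s(x+he_i)$.

To check (K2) for $r^-$, it suffices to consider grid points $y$ and $y+he_k$ for which the value at $y$ was lowered. Then $y=x+he_j$ with $x\in T$, and $r^-(y)=r(x+he_i)$. If $k=i$, then

$$r^-(y+he_i)\le r(x+he_i+he_j)\le r^-(y)+h.$$

If $k\ne i$, then $x+he_k\in T$ because $\Gamma$ is a product set. Hence

$$r^-(y+he_k)\le r(x+he_k+he_i)\le r^-(y)+h .$$

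To check (K2) for $r^\tau$, it suffices to consider grid points $y-he_k$ and $y$ for which the value at $y$ was raised. Then $y=x+he_i$ with $x\in T$ and $\rho(x)>\tau$, and $r^\tau(y)=r(x+he_j)$. If $k=i$, then $r^\tau(y)\le r(x)+h\le r^\tau(x)+h$. If $k\ne i$, then $x-he_k\in T$ and $\rho(x-he_k)\ge\rho(x)>\tau$. Hence

$$r^\tau(y-he_k)\ge r(x-he_k+he_j)\ge r^\tau(y)-h .$$

For (K3), let $y\le y'$. In the first case, $r^-(y')$ is a value of $r$ at a point above or equal to $y'$, and $r^\tau(y)$ is a value of $r$ at a point below or equal to $y$. Condition (K3) for $r$ gives

$$r^-(y)\le r(y)\le r^-(y')+h,\qquad r^\tau(y)\le r(y')+h\le r^\tau(y')+h.$$

In the second case, (K3) holds because $r$ is increasing and $r-h\le r^-\le r\le r^\tau\le r+h$.

*Step 3: averaging the exchanges.* Put

$$W=\sum_{x\in T}\mu(x+he_j)\Delta_0(x).$$

The points $x+he_j$ lie in one slice, so $W\le h\Lambda/(N+1)$. Let $D_l^-=G_l(r^-)-G_l(r)$ and $D_l^\tau=G_l(r^\tau)-G_l(r)$. For $l\ge1$, both are at most $\Lambda W$ in absolute value. Since $\rho(x)\mu(x+he_i)=\mu(x+he_j)$,

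$$D_l^-+\int_0^\Lambda D_l^\tau\,d\tau=\sum_{x\in T}\mu(x+he_j)\big[g_l(x+he_i)-g_l(x+he_j)\big]\Delta_l(x).$$

This is nonnegative for $l\ge1$, and at least $hW$ for $l=0$. We now use the minimality of $r$ and the inequality $(a-b)_+^2\le a_+^2-2a_+b+b^2$:

$$\begin{aligned}
0&\le J(r^-)-J(r)+\int_0^\Lambda\big[J(r^\tau)-J(r)\big]d\tau\\
&\le L(1+\Lambda)\Lambda^2W^2-\varepsilon hW
\ \le\ hW\Big(\frac{L(1+\Lambda)\Lambda^3}{N+1}-\varepsilon\Big).
\end{aligned}$$

The last factor is negative, so $W=0$. As $\xi$ was arbitrary, (A.1) follows. ∎

### A.2 Proof of Theorem 3.1

Write $R=R_f$. Call $(g,\psi)$ a test pair if $g$ is continuous and ranked with $|g|\le1$, and $\psi$ is bounded, increasing and 1-Lipschitz. Fix finitely many test pairs.

For $n\ge2$, apply Lemma A.1 with $u=1/n$, $v=n$ and $\varepsilon=n^{-3}$. Choose $N$ so large that the lemma applies, $h\le1/n$, and $\mu$ is within Prokhorov distance $1/n$ of the law of $X$ given $X\in[u,v]^d$. This is possible because $p$ is continuous and $\Lambda$ does not depend on $N$. Denote the resulting objects by $\Gamma_n$, $\mu_n$ and $r_n$. Then $\mu_n$ converges weakly to the law of $X$.

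On $\Gamma_n$ we have $r_n(x)\le r_n(x\vee y)\le r_n(y)+|(x-y)_+|$. Consequently,

$$R_n(x)=\min\Big\{s(x),\ \min_{y\in\Gamma_n}\big[r_n(y)+|(x-y)_+|\big]\Big\}$$

belongs to $\mathcal R$ and extends $r_n$. A subsequence converges locally uniformly to some $R^*\in\mathcal R$.

Iterating (A.1) gives $r_n(x+khe_i)\ge r_n(x+khe_{i+1})$ for positive integers $k$. Passing to the limit shows that $R^*$ is ranked. The error bound in the lemma is $d^3/n$, so

$$E[g(X)\psi(R^*(X))]\ge E[g(X)\psi(R(X))] \tag{A.2}$$

for each of the chosen pairs.

The ranked members of $\mathcal R$ form a compact set, and each inequality (A.2) defines a closed subset of it. By the finite intersection property, one ranked $R^*\in\mathcal R$ satisfies (A.2) for all test pairs.

If $g$ is bounded and ranked, its averages over $x+[0,\eta]^d$ are continuous and ranked, and converge to $g$ almost everywhere as $\eta\downarrow0$. Truncation also preserves the ranked property. After rescaling, and approximating $I_{(t,\infty)}$ by increasing Lipschitz functions, dominated convergence gives (3.1) for $f^*=s-R^*$.

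(i) Take $g=1$ and $g=-1$ in (3.1).

(ii) Take $g=m$ and integrate over $t\ge0$. This gives $E[MR^*(X)]\ge E[MR(X)]$, which is the premium inequality.

For strictness, write $x\preceq y$ if $D_k=\sum_{i\le k}(y_i-x_i)\ge0$ for all $k$. This is a closed partial order on $O$. A Borel function is (strictly) ranked exactly when it is (strictly) increasing for $\preceq$. Indeed, one passes from $x$ to $y$ within $O$ by adding $D_d$ to coordinate $d$, and then moving $D_k$ from coordinate $k+1$ to coordinate $k$ for $k=d-1,\dots,1$.

Suppose that $m$ is strictly ranked, $R$ is not ranked, and the premiums are equal. The functions $Rp$ and $R^*p$ have the same finite positive integral. Normalize them to probability densities. By (3.1), the second gives at least as large an expectation as the first to every bounded $\preceq$-increasing Borel function. Strassen's theorem (Strassen, 1965; Kamae et al., 1977) then provides random vectors $U\preceq U^*$ with these densities.

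Equality of the premiums gives $E[m(U)]=E[m(U^*)]<\infty$, so $U=U^*$ almost surely. Hence $R=R^*$ almost everywhere, and everywhere by continuity. This contradicts the assumption that $R$ is not ranked.

(iii) For every $k\in\mathbb R$,

$$E(f(X)+Y-k)_+=E(S+Y-k)_+-\int_0^\infty E\big[g_t(X)I_{\{R(X)>t\}}\big]dt,$$

where $g_t(x)=P(Y>k+t-s(x)\mid X=x)$. Each $g_t$ is ranked. By (3.1), replacing $f$ with $f^*$ does not increase any stop-loss premium. The means agree by (i), which proves the convex ordering. ∎

### A.3 Proof of Corollary 3.1

The first part follows from Theorem 3.1(i) and (ii).

For the converse, let $R\in\mathcal R$ be ranked. Take $M$ proportional to $\phi(R(X))$, where $\phi(t)=1+\arctan t$ for $t\geq0$. This market factor is ranked. Let $\Phi$ be a primitive of $\phi$. If $\tilde R\in\mathcal R$ gives the same distribution of retained loss, then

$$0=E\big[\Phi(\tilde R(X))-\Phi(R(X))\big]\ge E\big[\phi(R(X))(\tilde R(X)-R(X))\big].$$

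Since $\Phi$ is strictly convex, the inequality is strict unless $\tilde R=R$. Thus every other admissible treaty with this distribution costs more. ∎

### A.4 Proof of Theorem 3.2

In terms of $R=R_f$, the objective in (2.3) is

$$\mathcal L(R)=E[MS]+E\big[(1-\delta-m(X))R(X)\big]+\delta\varphi(R(X)). \tag{A.3}$$

Adding a constant to $R$ does not change (A.3). A minimizer over $\mathcal R$ is therefore a minimizer over all functions satisfying (2.1). We shall use the identity

$$CVaR_\alpha(R(X))=c+\alpha^{-1}E(R(X)-c)_+,\qquad c=VaR_\alpha(R(X)).$$

The support of $R(X)$ is an interval, so its quantile function is continuous on $(0,1)$. It follows that $c$ depends continuously on $R\in\mathcal R$. By dominated convergence, so does $\mathcal L$. Hence a minimizer exists.

Write $R_k(y)=R(0,\dots,0,y)$ for $y=(x_k,\dots,x_d)$. We establish the following slope properties.

- (S$_0$) $R$ has slope one in $x_1$ on $\{R<c\}$.
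- (S$_k$) $R_k$ has slope one in $x_k$ on $\{R_k>c\}$, for $k=1,\dots,d$.

These sets are relatively open and the functions are Lipschitz. It therefore suffices to prove each assertion almost everywhere.

In Steps 1 and 2, $M$ is strictly ranked and $R$ is any minimizer. By Corollary 3.1, $R$ is ranked.

*Step 1: the slope properties.* We prove (S$_k$) by induction on $k\ge1$. The induction hypothesis gives

$$R(x)=x_1+\dots+x_{k-1}+R_k(y)\qquad\text{whenever }R_k(y)>c. \tag{A.4}$$

Put $\kappa=1-\delta$ for VaR and $\kappa=1-\delta+\delta/\alpha$ for CVaR. Let $V=(X_k,\dots,X_d)$ and $m_k(y)=E[m(X)\mid V=y]$. Affiliation implies that the conditional distribution of $(X_1,\dots,X_{k-1})$ is stochastically increasing in $y$ (Karlin and Rinott, 1980). Thus $m_k$ is finite and strictly increasing on a set of full measure.

Let $\mathbf 1=(1,\dots,1)$. For almost every $y^0$, one of the following holds for all small $\gamma>0$:

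- (a) $m_k>\kappa$ almost everywhere on $\{y\ge y^0-\gamma\mathbf 1\}$;
- (b) $m_k<\kappa$ almost everywhere on $\{y\le y^0+\gamma\mathbf 1\}$.

Indeed, almost every line parallel to $\mathbf 1$ contains at most one exceptional point.

Suppose that (S$_k$) fails. Then there is such an interior point $y^0$ at which $R_k$ is differentiable, exceeds $c$, and has derivative less than one in $x_k$. Since $R$ is ranked, all partial derivatives of $R_k$ at $y^0$ are less than one. The increasing function $F(y)=|y|-R_k(y)$ therefore has positive partial derivatives there. Choose a small $\gamma$ with $d\gamma<|R_k(y^0)-c|$, and then $\eta\in(0,\gamma)$ with

$$\eta<|F(y^0\pm\gamma e_l)-F(y^0)|,\qquad l=k,\dots,d. \tag{A.5}$$

In case (a), put

$$K(y)=R_k(y^0)+\eta-|(y^0-y)_+|,\qquad D=(K-R_k)_+,\qquad C=\{K\ge R_k\}.$$

For $y\in C$ we have $R_k(y\wedge y^0)\le K(y)$, that is, $F(y^0)-F(y\wedge y^0)\le\eta$. By (A.5), $y\ge y^0-\gamma\mathbf 1$.

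In case (b), put

$$K(y)=R_k(y^0)-\eta+|(y-y^0)_+|,\qquad D=-(R_k-K)_+,\qquad C=\{K\le R_k\}.$$

For $y\in C$ we similarly get $F(y\vee y^0)-F(y^0)\le\eta$, so $y\le y^0+\gamma\mathbf 1$.

In either case, $K$ and $R_k$ are within $d\gamma$ of $R_k(y^0)$ on the closed set $C$. In particular, both exceed $c$ there. Define $\tilde R(x)=R(x)+D(y)$. Where $R_k(y)>c$, (A.4) shows that $\tilde R$ equals $x_1+\dots+x_{k-1}$ plus the maximum or the minimum of $R_k$ and $K$. Where $y\notin C$, it equals $R$. These two relatively open sets cover $[0,\infty)^d$, so $\tilde R$ satisfies (2.1).

Wherever $\tilde R\ne R$, both exceed $c$. The VaR is therefore unchanged, and

$$\mathcal L(\tilde R)-\mathcal L(R)=E\big[(\kappa-m_k(V))D(V)\big]<0.$$

The inequality is strict because $D$ does not vanish near $y^0$. This contradicts optimality and proves (S$_k$).

For (S$_0$), use the same construction with $k=1$, $\kappa=1-\delta$ and $R(y^0)<c$. The values that change are then at most $R(y^0)+d\gamma<c$, both before and after the change. Hence $\varphi$ is unaffected, and the same contradiction results.

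*Step 2: the case $M\ge1-\delta$.* Strict ranking gives $m>1-\delta$ on $O$. For either risk measure,

$$\mathcal L(R)-\mathcal L((R-c)_+)=E\big[(m(X)-1+\delta)(c-R(X))_+\big].$$

If $c>0$, the right-hand side is positive because $R<c$ near the origin. Since $(R-c)_+\in\mathcal R$, we must have $c=0$.

*Step 3: a general ranked factor.* With $g_0$ as in Section A.1, let

$$M_0=1+\tfrac\delta2\big(\arctan g_0(X)-E[\arctan g_0(X)]\big).$$

This market factor is bounded, strictly ranked and greater than $1-\delta$. Apply Steps 1 and 2 to $(1-\epsilon)M+\epsilon M_0$. As $\epsilon\downarrow0$, the objectives converge uniformly on $\mathcal R$. A subsequence of minimizers therefore converges to a ranked minimizer $R$ for $M$, and their VaRs converge to $c$. The strict inequalities $R_k>c$ and $R<c$ on a compact segment hold eventually for the approximations. Hence the slope properties pass to the limit. So does the conclusion of Step 2.

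*Step 4: the formulas.* Fix $y=(x_2,\dots,x_d)$. By (S$_0$) and (S$_1$), the function $f(\cdot,y)$ is constant while $R<c$, equals $s-c$ while $R=c$, and is constant again while $R>c$. This is (3.2) with $A(y)=f(0,y)$ and $B(y)=\sup_uf(u,y)$.

Next define

$$\ell_k=\sup\{u\ge0:R_k(u,x_{k+1},\dots,x_d)\le c\},\qquad\sup\emptyset=0 .$$

These functions are decreasing, and $x_j>\ell_j$ forces $\ell_k=0$ for $k<j$. If $R(x)\le c$, both sides of (3.3) vanish. Otherwise, let $k$ be the largest index with $R_k(x_k,\dots,x_d)>c$. Then $x_j\le\ell_j$ for $j>k$, and $\ell_j=0$ for $j<k$. Moreover, $\ell_k<x_k$ and $R_k(\ell_k,x_{k+1},\dots,x_d)=c$. By (S$_k$) and (A.4),

$$R(x)-c=x_1+\dots+x_{k-1}+x_k-\ell_k,$$

which is (3.3). Part (iii) follows by setting $c=0$. ∎

### A.5 Proof of Proposition 4.1

The joint density is

$$p(x)=\prod_ip_i(x_i)\int e^{\theta(z)\cdot x}\,\nu(dz),\qquad \nu(dz)=\prod_ic_i(z)\,P(Z\in dz).$$

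The integral is convex in $x$ and finite almost everywhere on $O$. It is therefore finite and continuous on $O$. Given $X=x$, the distribution $\nu_x$ of $Z$ is proportional to $e^{\theta(z)\cdot x}\nu(dz)$.

Put $\theta_{d+1}=0$. For $i<j\le d+1$, the density of $\nu_{x+he_i}$ with respect to $\nu_{x+he_j}$ is proportional to the increasing function $e^{h(\theta_i-\theta_j)}$. Hence $\nu_{x+he_i}$ is stochastically larger than $\nu_{x+he_j}$. In particular, $\nu_x$ increases stochastically in each coordinate of $x$. Now

$$\frac{p(x+he_j)}{p(x+he_i)}=\frac{p_i(x_i)}{p_i(x_i+h)}\cdot\frac{p_j(x_j+h)}{p_j(x_j)}\cdot\int e^{-h(\theta_i-\theta_j)}\,d\nu_{x+he_i},$$

where the middle factor is omitted if $j=d+1$. Each factor is decreasing in $x_k$ for $k\ne i$. This proves (A1) and (A2).

The same stochastic ordering shows that $x\mapsto\int w\,d\nu_x$ is ranked. This function is finite everywhere, since it is increasing and finite almost everywhere. If the likelihood ratios above are strictly increasing and $w(Z)$ is not constant, the inequalities are strict.

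Finally, apply the stochastic ordering to the functions $z\mapsto P(Y>y\mid Z=z)$ and $z\mapsto E[w(s(x)+Y)\mid Z=z]$. Both are increasing in $z$, and the second is also increasing in $s(x)$. This gives the last two assertions. ∎

### A.6 Proof of Proposition 4.2

Sufficiency follows from Theorem 3.1. Suppose that $q$ is not log-concave. Then $(\log q)'(v-h)<(\log q)'(v)$ for some $0<h<v$. Put $q_i(t)=q(t-ih)$ for $i=0,1$. Choose $\eta\in(0,h/2]$ such that $v-2\eta>h$ and $q_1/q_0$ is strictly decreasing on $[v-2\eta,v+2\eta]$. For $\tau\in[v-2\eta,v]$, define

$$w(t)=\tfrac12\min\{t,v+2\eta\}+\eta I_{\{t>v\}},$$

$$r_\tau(t)=\tfrac12\min\{t,v+2\eta\}+\tfrac12\min\{(t-\tau)_+,2\eta\}.$$

The function $r_\tau$ has slope one on $[\tau,\tau+2\eta]$. The difference $r_\tau-w$ vanishes outside this interval, is positive on $(\tau,v)$ and is negative on $(v,\tau+2\eta)$.

The integral $\int(r_\tau-w)q_i$ is continuous and strictly decreasing in $\tau$, and has a zero $\tau_i\in(v-2\eta,v)$. Since $q_1/q_0$ is strictly decreasing, $\int(r_{\tau_0}-w)q_1>0$. Therefore $\tau_1>\tau_0$.

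Set $R(ih,x_2)=r_{\tau_i}(x_2+ih)$ for $i=0,1$. Extend $R$ linearly in $x_1$ on $[0,h]$, and keep it constant in $x_1$ beyond $h$. As $\eta\le h/2$, we have $0\le R(h,x_2)-R(0,x_2)\le h$. Thus $R$ is a bounded member of $\mathcal R$, and

$$R(h,v-h)<R(0,v). \tag{A.6}$$

Take a sequence of positive continuous densities for $X_1$, with finite means, that converges weakly to the uniform distribution on $\{0,h\}$. Suppose that the conclusion of Theorem 3.1 holds for each of them. The replacements of $R$ are bounded by $\sup R$, and a subsequence converges to a ranked $R^*\in\mathcal R$. Under the limiting distribution, $S$ has a density, $R^*(X)$ has the same distribution as $R(X)$, and $E[w(S)R^*(X)]\ge E[w(S)R(X)]$. Hence

$$E\big[(R^*(X)-w(S))^2\big]\le E\big[(R(X)-w(S))^2\big].$$

On the line $x_1=ih$, the difference $R^*-R$ decreases as $s$ runs through $[\tau_i,\tau_i+2\eta]$. The sign pattern of $r_{\tau_i}-w$ and the definition of $\tau_i$ give

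$$E\big[(R(X)-w(S))(R^*(X)-R(X))\big]\ge0 .$$

The last two inequalities imply $E[(R^*(X)-R(X))^2]=0$. By continuity, $R^*=R$ on both lines. Since $R^*$ is ranked and continuous, this contradicts (A.6). ∎

### A.7 Proof of Proposition 5.1

By (A.3), every $R\in\mathcal R$ satisfies

$$\mathcal L(R)\le E[MS]+\delta\big(\alpha^{-1}E[R(X)]-E_Q[R(X)]\big),$$

with equality if $VaR_\alpha(R(X))=0$. Theorem 3.2 gives an optimal treaty with $c=0$ of the form $\min\{s(x),B(x_2)\}$, where $B\ge0$ is increasing. The treaty (5.1) is admissible. It is therefore enough to show that (5.1) maximizes $\alpha^{-1}E[f(X)]-E_Q[f(X)]$ among functions of this form.

For such a function, this quantity equals $\int_0^\infty H(t,y_t)\,dt$, where $y_t=\inf\{y\ge0:B(y)>t\}$ and

$$H(t,y)=\alpha^{-1}P(S>t,X_2>y)-Q(S>t,X_2>y),\qquad H(t,\infty)=0 .$$

The derivative $\partial H/\partial y$ has the sign of $\beta_2y+\beta_1(t-y)_+-z$. This expression is convex in $y$, with minimum $\beta_2t-z$ at $y=t$. If $t\ge z/\beta_2$, the maximum of $H(t,\cdot)$ on $[0,\infty]$ is therefore zero. If $t<z/\beta_2$, the maximum is $H(t,a(t))_+$, and $a(t)\le t$. By the memoryless property of $X_2$, $H(t,a(t))$ then has the sign of $1/\alpha-\Theta(t)$.

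It remains to show that $\Theta$ is strictly increasing on $[0,z/\beta_2]$. Put $\Xi(u)=Q(S>u)/P(S>u)$. The ratio of the densities of $S$ under $Q$ and $P$ is proportional to

$$e^{\beta_2u}E\big[e^{(\beta_1-\beta_2)X_1}\mid S=u\big].$$

Given $S=u$, the density of $X_1$ is proportional to $e^{(\lambda_2-\lambda_1)x}$ on $(0,u)$, so $X_1$ increases stochastically with $u$. The density ratio, and hence $\Xi$, is strictly increasing. This settles the interval $[0,z/\beta_1]$, on which $\Theta=\Xi$.

On $[z/\beta_1,z/\beta_2]$, the quantity $u=t-a(t)$ decreases strictly to zero, and

$$\Theta(t)=e^{z-\beta_1u}\,\Xi(u)=e^z\,\frac{1+\tilde\lambda_1\int_0^ue^{(\tilde\lambda_1-\tilde\lambda_2)y}dy}{1+\lambda_1\int_0^ue^{(\lambda_1-\lambda_2)y}dy}.$$

The last fraction equals one at $u=0$. The ratio of the derivatives of its numerator and denominator is $(\tilde\lambda_1/\lambda_1)e^{-(\beta_1-\beta_2)u}$, which is decreasing and less than one. The fraction is therefore strictly decreasing in $u$, so $\Theta$ is strictly increasing in $t$.

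Since $\Theta$ is continuous and $\Theta(0)=1<1/\alpha<e^z=\Theta(z/\beta_2)$, the root $t^*$ exists and is unique. The integrand is maximized by $y_t=a(t)$ for $t<t^*$ and by $y_t=\infty$ for $t\ge t^*$. These are the thresholds of (5.1). ∎

## References

Acciaio, B., Albrecher, H., García Flores, B. (2025). Optimal reinsurance from an optimal transport perspective. arXiv:2312.06811.

Arrow, K.J. (1963). Uncertainty and the welfare economics of medical care. *American Economic Review* 53, 941–973.

Bernard, C., Boyle, P.P., Vanduffel, S. (2014). Explicit representation of cost-efficient strategies. *Finance* 35(2), 5–55.

Blier-Wong, C., Lauzier, J.-G. (2026). Comonotonic improvement under feasibility constraints. arXiv:2604.24546.

Bollobás, B., Leader, I. (1991). Compressions and isoperimetric inequalities. *Journal of Combinatorial Theory, Series A* 56, 47–62.

Borch, K. (1960). An attempt to determine the optimum amount of stop loss reinsurance. *Transactions of the 16th International Congress of Actuaries*, 597–610.

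Bühlmann, H. (1980). An economic premium principle. *ASTIN Bulletin* 11, 52–60.

Cai, J., Wei, W. (2012). Optimal reinsurance with positively dependent risks. *Insurance: Mathematics and Economics* 50, 57–63.

Cheung, K.C. (2007). Optimal allocation of policy limits and deductibles. *Insurance: Mathematics and Economics* 41, 382–391.

Chi, Y. (2012). Reinsurance arrangements minimizing the risk-adjusted value of an insurer's liability. *ASTIN Bulletin* 42, 529–557.

Chi, Y., Lin, X.S., Tan, K.S. (2017). Optimal reinsurance under the risk-adjusted value of an insurer's liability and an economic reinsurance premium principle. *North American Actuarial Journal* 21, 417–432.

Chi, Y., Tan, K.S. (2011). Optimal reinsurance under VaR and CVaR risk measures: a simplified approach. *ASTIN Bulletin* 41, 487–509.

de Finetti, B. (1940). Il problema dei pieni. *Giornale dell'Istituto Italiano degli Attuari* 11, 1–88.

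Dybvig, P.H. (1988). Distributional analysis of portfolio choice. *Journal of Business* 61, 369–393.

Furman, E., Zitikis, R. (2009). Weighted pricing functionals with applications to insurance: an overview. *North American Actuarial Journal* 13, 483–496.

Huberman, G., Mayers, D., Smith, C.W. (1983). Optimal insurance policy indemnity schedules. *Bell Journal of Economics* 14, 415–426.

Kamae, T., Krengel, U., O'Brien, G.L. (1977). Stochastic inequalities on partially ordered spaces. *Annals of Probability* 5, 899–912.

Karlin, S., Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *Journal of Multivariate Analysis* 10, 467–498.

Landsberger, M., Meilijson, I. (1994). Co-monotone allocations, Bickel–Lehmann dispersion and the Arrow–Pratt measure of risk aversion. *Annals of Operations Research* 52, 97–106.

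Shyamalkumar, N.D., Wang, T. (2026). On a class of optimal reinsurance problems. arXiv:2603.00813.

Starr, R.M. (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37, 25–38.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 423–439.
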